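# Consensus of networked double integrators with uncalibrated sensors and no communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each agent of a double integrator network samples the relative positions of its neighbors through its own unknown, time-invariant, non-constant sensor. The sensor may be nonlinear, noisy, quantized or non-injective. The agents exchange no messages. They have a common clock, private random numbers and their own velocities, and they can tell their neighbors apart. We give one randomized protocol that reaches consensus almost surely, outside a fixed set of times of density zero. It requires that, over every window of some unknown length, the directed sensing graph be strongly connected and satisfy a rigidity condition involving only the periods of the sensors. For aperiodic sensors on connected undirected graphs, rigidity means that there is an odd cycle. For fixed or periodic graphs and aperiodic or continuous sensors, rigidity is necessary even for a centralized controller that knows every sensor up to its bias. If the law of a reading is a locally bi-Lipschitz function of relative position, no times need be excluded and the error is $O(\sqrt{\ln\ln t/t})$. This order cannot be improved even with calibrated sensors in Gaussian noise.

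## I. Introduction

Consensus laws for vehicles and other double integrator systems are driven by relative position measurements, and they are sensitive to systematic errors in them. A constant offset can make the whole network drift. Scale errors and misaligned compasses can distort a formation and set it in motion [1], [2]. A real sensor has several such errors at once, together with nonlinearity and noise, and there may be no external reference against which to calibrate it.

These errors have mostly been treated one model at a time. Zero-mean noise can be removed by decreasing gains [3]. The adaptive law of [4] gives approximate consensus when every channel has a constant bias. The estimators of [5] stop the drift caused by constant inconsistencies without communication, and they give the desired shape when certain sensors are unbiased. Monotone nonlinear sensing maps with offsets are analyzed in [6], where the standard law typically aligns velocities and gives static agreement only in special cases.

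The closest results concern the model $z_{ij}=q_i-q_j+b_i$, in which all readings of agent $i$ share one bias. Shi, De Persis, Tesi and Monshizadeh [7] proved that the biases on a fixed connected undirected graph are identifiable exactly when the graph is non-bipartite. Sinha, Sukumar and Sinhmar [8] treated double integrators on time-varying undirected graphs under a collective initial excitation hypothesis. They named more general measurement errors and directed graphs as the next problems. Both papers use the identity $z_{ij}+z_{ji}=b_i+b_j$. It requires neighbors to exchange readings, and it fails once the sensors have different gains.

We ask how much must be known about a sensor for consensus to be possible. Our starting point is that an agent with any sensor can compare two of its neighbors: if they are at the same place, they look alike. Such comparisons link agents two steps apart, and an odd cycle lets these links reach the whole network. The contributions are as follows.

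- **Arbitrary sensors.** One communication-free protocol handles all measurable, non-constant noisy sensors on graphs that are strongly connected and rigid over every window. Consensus holds outside a set of times of density zero (Theorem IV.1). Such an exceptional set cannot be avoided in general (Proposition V.2).
- **Bias is the only obstruction.** On periodic, jointly strongly connected graphs, and for sensors with exact periods, the protocol succeeds whenever a centralized controller that knows the sensors up to bias can succeed (Corollary V.1).
- **Optimal order of convergence.** For regular sensors, which include bi-Lipschitz distortions with any additive noise, consensus is exact with error $O(\sqrt{\ln\ln t/t})$. Calibrated sensors in Gaussian noise allow no better order (Proposition V.1). Without noise, a variant converges exponentially.
- **A polynomial rate.** For noiseless bi-Lipschitz sensors on undirected graphs, a simple law with one anchor and scalar messages gives consensus and bias estimation with a time constant polynomial in the number of agents (Theorem VI.1).

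No excitation hypothesis on the trajectories is needed. In contrast with [8], measurements are sampled, the graph condition is imposed on every window, and each agent calibrates only its own sensor. The first protocol uses exhaustive search, so its constants are very large. Its purpose is to settle what is possible.

Several ingredients are borrowed. Comparison through a third party appears in reference broadcast synchronization [9]. Sending bits by motion is studied in [10], and our votes are floods of beeps in the sense of [11]. We also use the kernel two-sample statistic [12], smoothing by dither [13], and the enumeration of controllers from universal adaptive control [14].

Section II contains definitions and auxiliary results, and Section III states the problem. Section IV gives the protocol and the main theorem. Section V proves the converses, Section VI gives the polynomial-rate law, and Section VII concludes.

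## II. Preliminaries

### A. Notation

There are $n\ge2$ agents in $\mathbb R^m$. The diameter of $y=(y_1,\dots,y_n)$ is $D(y)=\max_{i,j}\|y_i-y_j\|$. The standard Gaussian measure in any dimension is denoted by $\gamma$. For a vector $z$, let $\varphi_z(\omega)=\exp(\sqrt{-1}\,\omega^\top z)$. This is a unit vector of $L^2(\gamma)$, and $\langle\varphi_z,\varphi_{z'}\rangle=e^{-\|z-z'\|^2/2}$. Distances between finite averages of such vectors are therefore explicitly computable.

### B. Graphs and Sensors

At each sampling instant $t=1,2,\dots$, agent $i$ senses a set $\mathcal N_i(t)$ of other agents. The directed graph $\mathcal G(t)$ has an edge $(j,i)$ when $j\in\mathcal N_i(t)$. The graph sequence is unknown but fixed in advance, so it does not depend on the motion. A *window* is a run of $T$ consecutive instants, and a *window graph* is the union of the $\mathcal G(t)$ over a window.

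**Definition 1.** A *sensor* is a Markov kernel $P(dz\mid x)$ from $\mathbb R^m$ to a Euclidean space. It gives the law of the reading at relative position $x$. Its *signature* is
$$F(x)=\int\varphi_z\,P(dz\mid x)\in L^2(\gamma).$$
Its *period group* $H$ consists of all $h$ such that $P(\cdot\mid x+h)=P(\cdot\mid x)$ for almost every $x$. The periods are *exact* if this identity holds for every $x$. The sensor is *aperiodic* if $H=\{0\}$ and *blind* if $H=\mathbb R^m$.

The signature is a characteristic function, so it determines the law of the reading. Periods are exact if the sensor is aperiodic or $F$ is continuous. Bearing sensors, range sensors and one-bit proximity detectors are all aperiodic.

The group $H$ is closed, because translation is continuous in $L^1_{\rm loc}$. It is therefore the sum of its largest linear subspace $W$ and a discrete subgroup of $W^\perp$. Hence, for some $\epsilon_0>0$,
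$$\operatorname{dist}(h,H)=\operatorname{dist}(h,W)\qquad\text{if }\|h\|\le\epsilon_0. \tag{1}$$

**Definition 2.** A sensor is *regular* if for each $\rho>0$ there is $\kappa\ge1$ such that
$$\kappa^{-1}\operatorname{dist}(x-x',H)\le\|F(x)-F(x')\|\le\kappa\|x-x'\|\qquad\text{for }\|x\|,\|x'\|\le\rho. \tag{2}$$

*Remark II.1.* Let $z=f(x)+w$, where $f$ is bi-Lipschitz on bounded sets and $w$ has any fixed law, with characteristic function $\chi$. With $v=f(x)-f(x')$,
$$\|F(x)-F(x')\|^2=\int|\chi|^2\,|\varphi_v-1|^2\,d\gamma .$$
This is at most $\|v\|^2$. For bounded $v$ it is at least a constant times $\|v\|^2$, as one sees by integrating over a small ball on which $|\chi|\ge1/2$. The sensor is thus regular and aperiodic. The map $f$ need not be monotone, and $w$ need not have a mean.

Agent $i$ has sensor $P_i$, with associated $F_i$, $H_i$ and $W_i$.

**Definition 3.** A graph with neighbor sets $\mathcal N_i$ is *rigid* if every $d\in(\mathbb R^m)^n$ satisfying
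$$d_j-d_k\in H_i\qquad\text{for all } i \text{ and all } j,k\in\mathcal N_i \tag{3}$$
has $d_1=\dots=d_n$.

For example, take three phase sensors on the line, with $H_i=\lambda_i\mathbb Z$ and $\lambda_i>0$. The triangle is rigid exactly when $\lambda_1,\lambda_2,\lambda_3$ are linearly independent over $\mathbb Q$.

**Assumption 1.** No sensor is blind. For some $T$, every window graph is strongly connected and rigid.

### C. Fundamental Results

**Proposition II.1.** *If all sensors are aperiodic, a connected undirected graph is rigid if and only if it is non-bipartite.*

*Proof.* Condition (3) says that $d$ takes equal values at the ends of every walk of even length. In a connected graph, all pairs of nodes are joined by such walks exactly when there is an odd cycle. ∎

**Proposition II.2** ([15, Theorem 3.5]). *Let $X_1,\dots,X_k$ be independent, centered random vectors in a separable Hilbert space, with $\|X_s\|\le2$. Then $\Pr(\|k^{-1}\sum_sX_s\|\ge\epsilon)\le2e^{-k\epsilon^2/8}$.*

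**Lemma II.1.** *For a rigid graph, put $\Psi(y)=\max_i\max_{j,k\in\mathcal N_i}\operatorname{dist}(y_j-y_k,H_i)$. For each $\rho$ there is $L$ such that $D(y)\le L\Psi(y)$ whenever $D(y)\le\rho$.*

*Proof.* Translate so that $y_1=0$. On this subspace $D$ is a norm, and $\Psi$ is continuous and vanishes only at $0$. By (1), $\Psi$ is positively homogeneous near $0$, which gives the bound there. Compactness gives it on the rest of $\{D\le\rho\}$. ∎

The next lemma reduces arbitrary sensors to regular ones. Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\mathbb R^m$. The *dithered sensor* $\tilde P(\cdot\mid x)$ is the law of the pair $(\zeta,z)$, where $z\sim P(\cdot\mid x+\zeta-\zeta')$.

**Lemma II.2.** *For every sensor $P$, the dithered sensor is regular and has the same period group.*

*Proof.* Let $G_\omega$ be the convolution of $x\mapsto F(x)(\omega)$ with $\gamma$. The dithered signature is
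$$\tilde F(x)(\alpha,\omega)=\int\varphi_\zeta(\alpha)\,G_\omega(x+\zeta)\,\gamma(d\zeta). \tag{4}$$
Since $|F(x)(\omega)|\le1$, the first and second derivatives of $G_\omega$ are bounded uniformly in $\omega$. Hence $\tilde F$ is Lipschitz and continuously differentiable as a map into $L^2(\gamma)$. Both (4) and its derivatives in $x$ are continuous in $(\alpha,\omega)$, so identities between them in $L^2(\gamma)$ hold pointwise.

Suppose $\tilde F(x)=\tilde F(x')$. Uniqueness of the Fourier transform in $\alpha$ gives $G_\omega(x+\cdot)=G_\omega(x'+\cdot)$ for every $\omega$. Gaussian convolution is injective on $L^\infty$, so $F(x+\cdot)(\omega)=F(x'+\cdot)(\omega)$ almost everywhere. Taking all rational $\omega$ gives $x-x'\in H$. The converse is immediate, so the period group is unchanged.

Suppose the lower bound in (2) fails. Then there are bounded sequences $x_k,x_k'$ with $x_k-x_k'\notin H$ and
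$$\|\tilde F(x_k)-\tilde F(x_k')\|\big/\operatorname{dist}(x_k-x_k',H)\to0.$$
Shift $x_k'$ by a period so that $h_k=x_k-x_k'$ satisfies $\|h_k\|=\operatorname{dist}(h_k,H)$. Then $h_k$ is bounded and orthogonal to $W$. Along a subsequence, $x_k\to x$, $h_k\to h$, and $h_k/\|h_k\|$ tends to a unit vector $v\perp W$.

Since $\tilde F(x)=\tilde F(x-h)$, we have $h\in H$, and so $\|h\|=\operatorname{dist}(h,H)=0$. It follows that $\partial_v\tilde F(x)=0$. By (4) and Fourier uniqueness, $\partial_vG_\omega\equiv0$ for every $\omega$. Thus $\tilde F$ is constant in the direction $v$, and $v\in W$. This is a contradiction. ∎

## III. Uncalibrated Consensus

The agents obey
$$\ddot q_i=u_i,\qquad z_{ij}(t)\sim P_i\big(\cdot\mid q_i(t)-q_j(t)\big),\quad j\in\mathcal N_i(t),\ t=1,2,\dots \tag{5}$$
Given the current positions, the readings are independent of one another and of the past. The bias model of [7], [8] is the case in which $P_i(\cdot\mid x)$ is the point mass at $x+b_i$.

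**Assumption 2.** Each agent has the common clock, private random numbers, its own velocity in its own fixed orthonormal frame, and its own readings. It can tell which of its readings come from the same neighbor. It receives no messages, has no identifier, and does not know $n$, $T$, the graphs or any sensor.

An agent that measures its velocity can stop in unit time, so we take all agents to be at rest at $t=0$. The input
$$u_i(t+s)=(6-12s)\Delta,\qquad 0\le s<1, \tag{6}$$
moves an agent by $\Delta$ along a segment, from rest to rest, at speed at most $\frac32\|\Delta\|$. A protocol therefore only has to specify the displacements $q_i(t)-q_i(0)$ at the sampling instants.

The objective is *exact consensus*: $D(q(t))\to0$ and $\dot q(t)\to0$. We speak of *consensus in density* if these limits hold outside a set of times of density zero.

## IV. Control Law Design

The agents try out nearby configurations, and an agent objects when two of its neighbors look different. Objections are passed on by motion. A configuration that draws no objection is adopted, and the search radius is halved. This search needs a guess of the unknown constants, and periodic checks replace the guess when it proves inadequate.

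### A. Blocks and Votes

A *block* of type $(N,g)$ consists of $N$ sampling instants at which the agent holds one position. A neighbor $j$ that agent $i$ reads at least $N/g$ times in the block is *well observed*. For such $j$, the estimate $\hat F_{ij}$ is the average of $\varphi_{z_{ij}}$ over these readings. Given a threshold $\theta$, a block executed by all agents together is *accurate* if
$$\|\hat F_{ij}-F_i(q_i-q_j)\|\le\theta/4$$
on all well-observed edges.

**Lemma IV.1.** *Consider a block of type $(N,g)$ executed by all agents together.*

*(a) Given the past, it is inaccurate with probability at most $2n^2\exp(-N\theta^2/(128g))$.*

*(b) Suppose the block is a union of time intervals, all but at most two of which have length at least $T$. If $N\ge4T$ and $g\ge4n^2T$, the well-observed edges contain a window graph.*

*Proof.* Part (a) follows from Proposition II.2 and a union bound over the edges. For (b), the block contains at least $(N-2T)/(2T)\ge N/(4T)$ disjoint windows. The edges that are not well observed occur fewer than $n^2N/g\le N/(4T)$ times in total. Some window therefore contains none of them. ∎

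A *vote* consists of several rounds, each made of several blocks. Every agent enters with a bit. It has a position called its *seat* and, for each round, a list of positions called its *stations*. A round proceeds as follows.

- An agent with bit 1 spends the $k$th block at its $k$th station, and keeps its bit.
- An agent with bit 0 stays at its seat. It changes its bit to 1 at the end of the round if some neighbor was well observed in two blocks of the round, with estimates more than $\theta$ apart.

An agent's *output* is its final bit. The vote is *correct* if every output equals the largest initial bit.

Suppose all blocks are accurate. If all initial bits are 0, nobody moves and no bit changes. The vote is therefore correct if it has at least $n$ rounds and the following holds.

> **(S)** In each round in which the set $S$ of agents with bit 1 is nonempty and proper, some $j\in S$ is well observed by some $i\notin S$ in two blocks whose values of $F_i(q_i-q_j)$ are more than $2\theta$ apart.

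Indeed, (S) makes $S$ grow in every such round.

### B. Attempts and Checks

Time is divided into work period 1, check 2, work period 2, check 3, and so on. Work period $\nu$ has $2^\nu$ instants. During work periods each agent runs an *attempt*, which is suspended during checks, if necessary in the middle of a block. Each agent has a private flag, initially lowered, and begins with attempt 1.

**Attempt $a$.** Let $R$ be the largest power of two dividing $a$. Agent $i$ sets its center to $x_i=q_i(0)$. It draws a uniform unit vector $v_i$ and $2^a$ independent uniform points $\xi_i^s$ of the unit ball. It then runs levels $l=0,1,2,\dots$, with blocks of type $(N,a)$, where
$$r=r_l=R\,2^{-l},\qquad\theta=r/a^3,\qquad N=\lceil a^3\theta^{-2}\ln(l+3)\rceil. \tag{7}$$
In each level it performs the following steps for $s=1,\dots,2^a$.

1. Spend one block at $y_i^s=x_i+r\xi_i^s$. Take bit 1 if two well-observed neighbors have estimates more than $\theta$ apart, and bit 0 otherwise.
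2. Enter a vote of $a$ rounds of $a$ blocks, with seat $y_i^s$ and stations $y_i^s+kra^{-2}v_i$, $k=1,\dots,a$.

At the end of the level, the agent replaces $x_i$ by $y_i^s$ for the first $s$ whose output was 0. If there is no such $s$, it keeps $x_i$ and raises its flag.

Write $x_i^{(l)}$ for the center during level $l$. Whatever the readings are, at the instants of that level
$$\|q_i-x_i^{(l)}\|\le2r_l,\qquad\|x_i^{(l+1)}-x_i^{(l)}\|\le r_l,\qquad\|q_i-q_i(0)\|\le2R\le2a. \tag{8}$$

**Check $\nu$.** The seat of agent $i$ is its position at the last work instant. Let $a_i$ and $\rho_i$ be its attempt number and its radius $r$ at that instant. Blocks have type $(\nu^4,\nu)$, and $\theta=1/\nu$.

1. Spend one block at the seat. Raise the flag if two well-observed neighbors have estimates more than $1/\nu+a_i\rho_i$ apart.
2. For $a'=1,\dots,\nu$, enter a vote of $\nu$ rounds of $\nu^{m+1}$ blocks. The initial bit is 1 exactly when the flag is raised and $a'=a_i+1$. Every station is drawn afresh, uniformly from the ball of radius $3\nu$ about $q_i(0)$.
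3. If some output was 1, *restart*: lower the flag and begin attempt $a'$, for the largest $a'$ with output 1.

Check $\nu$ has $\nu^4+\nu^{m+7}$ instants. By induction, $a_i\le\nu-1$ during check $\nu$, so an agent with a raised flag always restarts. An agent that does not restart does not move during the check. All random displacements are isotropic, so no common frame is needed.

This is the *basic protocol*. It has two variants.

- The *noiseless protocol* uses $N=a^3$ in (7).
- The *dithered protocol* adds a fresh standard Gaussian vector $\zeta_i$ to the commanded position at every work or check instant, and uses $(\zeta_i,z_{ij})$ as the reading. Seats refer to commanded positions. After work period $\nu$, it inserts a pause of $\nu2^\nu$ instants, spent at the seat without dither.

Let $Z$ be the set of times that do not lie between the first and last instants of a pause. It is a fixed set of density zero. All three protocols depend only on $m$.

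### C. Main Result

**Theorem IV.1.** *Consider the network (5) under Assumptions 1 and 2, with any initial positions. In each case below there exist, almost surely, a random point $q^*$ and random constants $C,\lambda\in(0,\infty)$ such that the stated bound holds for all $i$ and all $t\ge3$.*

*(i) If the sensors are regular, the basic protocol gives*
$$\|q_i(t)-q^*\|+\|\dot q_i(t)\|\le C\sqrt{\ln\ln t/t}.$$

*(ii) If the sensors are regular and noiseless, $z_{ij}=f_i(q_i-q_j)$, the noiseless protocol gives*
$$\|q_i(t)-q^*\|+\|\dot q_i(t)\|\le Ce^{-\lambda t}.$$

*(iii) With no further condition on the sensors, the dithered protocol gives*
$$\dot q_i(t)=0,\qquad\|q_i(t)-q^*\|\le C\sqrt{\ln t\,\ln\ln t/t}\qquad\text{for }t\notin Z.$$

*Remark IV.1.* Consensus also calibrates the sensors. In case (ii), the readings of agent $i$ converge to its bias $f_i(0)$. In case (iii), its estimates in the first block of each check converge to $\tilde F_i(0)$. By the argument following (4), this limit determines the entire characteristic $P_i(\cdot\mid x)$ for almost every $x$.

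We first prove two lemmas under the hypotheses of (i). Call a check *sound* if all its blocks are accurate and all its votes are correct.

**Lemma IV.2.** *Almost surely, all but finitely many checks are sound.*

*Proof.* By Lemma IV.1(a), check $\nu$ contains an inaccurate block with probability at most $2n^2(1+\nu^{m+3})e^{-\nu/128}$.

Each $F_i$ is continuous and non-constant. Hence there are balls $U_i,U_i'$ and $\epsilon>0$ such that $\|F_i(x)-F_i(x')\|\ge\epsilon$ for $x\in U_i$ and $x'\in U_i'$. By (8), the seat $y_i$ is within $2\nu$ of $q_i(0)$. For large $\nu$, both $y_i-U_i$ and $y_i-U_i'$ therefore lie in the ball from which any agent $j$ draws its stations. A station falls in each of these two sets with probability at least $c\nu^{-m}$, where $c>0$ does not depend on $\nu$ or on the past.

Take $\nu$ large, and condition on the past at the start of a round with $S$ nonempty and proper. By Lemma IV.1(b) and strong connectivity, every block has a well-observed edge $(j,i)$ with $j\in S$ and $i\notin S$. One such edge is well observed in at least $\nu^{m+1}/n^2$ blocks of the round. This edge and these blocks are determined by $S$ and the graph sequence, so they do not depend on the new stations.

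The stations of $j$ in these blocks meet both sets, except with probability at most $2e^{-c\nu/n^2}$. When they do, (S) holds for this round, since $\epsilon>2/\nu$. A check has $\nu^2$ rounds. The failure probabilities are thus summable in $\nu$, and the Borel–Cantelli lemma applies. ∎

**Lemma IV.3.** *Fix a power of two $R\ge\max\{1,D(q(0))\}$, and let $a$ range over its odd multiples. There are numbers $\delta_a\to0$ with the following property. Suppose all agents begin attempt $a$ after the same check. Then, with conditional probability at least $1-\delta_a$, no flag is raised before the next restart, except possibly in an inaccurate block of a check.*

*Proof.* Consider the run in which this attempt is never abandoned. It agrees with the actual run until some agent restarts. Take $\kappa$ and $L$ from (2) and Lemma II.1 with $\rho=5R$, valid for all sensors and for the finitely many window graphs. Take $\epsilon_0$ in (1) valid for all sensors.

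Let $a$ be large. The attempt begins after a check $\nu\ge a$, so its work periods have length at least $2^a\ge T$. Also $N\ge a^3$. Hence Lemma IV.1(b) applies to all its blocks.

Each of the following events has probability tending to one, uniformly in the starting time and the past.

- **(E1)** All blocks of the attempt are accurate. By Lemma IV.1(a), this fails with probability at most $2n^2\,2^a(1+a^2)\sum_{l\ge0}(l+3)^{-a^2/128}$.
- **(E2)** $\operatorname{dist}(v_j,W_i)\ge a^{-1/2}$ for all $i,j$. Here we use that each $W_i$ is a proper subspace.
- **(E3)** For all $w_1,\dots,w_n$ in the unit ball, some $s$ has $\max_i\|\xi_i^s-w_i\|\le a^{-4}$. To see this, cover the product of the unit balls by $O(a^{4mn})$ balls of radius $a^{-4}/2$ in this maximum norm, with centers in the product. Each has probability at least a constant times $a^{-4mn}$, and there are $2^a$ independent draws.

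Assume these events. We show by induction that $D(x)\le r$ at the start of each level and that no level ends with a flag. The bound holds at level 0. If it holds at some level, then (8) gives $D(q)\le5r\le5R$ throughout that level.

*All votes of the level are correct.* Consider a round with $S$ nonempty and proper. Each of its $a>n^2$ blocks has a well-observed edge leaving $S$. Some such edge $(j,i)$ is therefore well observed in two blocks $k\ne k'$. The two relative positions differ by $h=\pm(k-k')ra^{-2}v_j$, and $\|h\|\le R/a\le\epsilon_0$. By (1), (2) and (E2), the signatures differ by at least
$$\kappa^{-1}ra^{-5/2}=\kappa^{-1}a^{1/2}\theta>2\theta .$$
Thus (S) holds, and there are $a\ge n$ rounds.

*Some vote has output 0.* Apply (E3) with $w_i=(x_1-x_i)/r$. This gives an $s$ with $D(y^s)\le2ra^{-4}=2\theta/a$. At $y^s$, any two estimates of one agent differ by at most $2\kappa\theta/a+\theta/2\le\theta$. All initial bits of that vote are 0.

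*The adopted configuration has diameter at most $r/2$.* Since the votes are correct, all agents adopt the same $s$, and all initial bits for this $s$ were 0. Take a window graph contained in the edges well observed in step 1 for this $s$. On it, accuracy and (2) give $\Psi(y^s)\le\frac32\kappa\theta$. By Lemma II.1,
$$D(y^s)\le\tfrac32L\kappa\,r/a^3\le r/2 .$$
This completes the induction.

Finally, the seats in a check have diameter at most $5r$. If its first block is accurate, two estimates of one agent differ by at most $5\kappa r+1/(2\nu)\le ar+1/\nu$. No flag is raised there either. ∎

*Proof of Theorem IV.1.* We prove (i) in three steps.

*Step 1: there are finitely many restarts.* Fix $\nu_0$. Let $A$ be the event that all checks from $\nu_0$ onward are sound and that infinitely many restarts occur. In a sound check, a restart requires some agent's flag to be raised, and all agents then begin the same attempt. After one such restart, each further restart increases the common attempt number by exactly one.

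For an odd multiple $a$ of $R$, consider the first check from $\nu_0$ onward after which all agents begin attempt $a$. Let $B_a$ be the event that this check exists and that the conclusion of Lemma IV.3 fails after it. Then $\Pr(B_a)\le\delta_a$.

On $A$, every sufficiently large attempt is begun by all agents together and is later abandoned, with only sound checks in between. Hence $B_a$ occurs for all large odd multiples $a$ of $R$. Fatou's lemma gives $\Pr(A)\le\liminf\delta_a=0$. Taking the union over $\nu_0$ and using Lemma IV.2 proves the claim.

*Step 2: each agent converges at the stated rate.* After its last restart, agent $i$ runs a single attempt and stays still during checks. By (8), its centers converge to a point $q_i^*$, and $\|q_i-q_i^*\|\le4r_l$ in level $l$.

By (7), levels $0,\dots,l$ take a number of work instants of exact order $4^l\ln(l+3)$. The fraction of time spent in work periods tends to one. The level at time $t$ therefore satisfies $l=O(\ln t)$ and $4^{-l}=O(\ln\ln t/t)$. This bounds the position error at the sampling instants. Formula (6) extends the bound to all times and to the velocities.

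*Step 3: the limits agree.* This step does not require the agents to be in the same final attempt. No flag is raised after the last restart. In every late check, the first block is accurate and its well-observed edges contain a window graph. One window graph occurs in this way infinitely often. Along those checks, for $j,k\in\mathcal N_i$ in that graph, the seats satisfy
$$\|F_i(y_i-y_j)-F_i(y_i-y_k)\|\le\frac{3}{2\nu}+a_i\rho_i\longrightarrow0 .$$
By (2), $q_j^*-q_k^*\in H_i$. Rigidity gives $q_1^*=\dots=q_n^*$, which proves (i).

For (ii), every block executed by all agents together is accurate. Apart from accuracy, Lemma IV.3 used only $N\ge a^3$. Steps 1 and 3 are therefore unchanged. All levels of the final attempt now have the same length, so $r_l$ decays exponentially in $t$.

For (iii), regard the commanded positions as the state. Within a block, the readings on an edge $(j,i)$ are then independent draws from $\tilde P_i$. By Lemma II.2, these sensors are regular and satisfy Assumption 1. Readings on different edges are now dependent, but their independence was never used. The pauses affect only the count of work instants in Step 2, which is of order at least $t/\ln t$ by time $t$. The commanded positions therefore converge to a common point at the stated rate. Outside $Z$, the agents are at rest at these positions. ∎

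## V. Necessity of the Conditions

A *centralized controller* is any causal, possibly randomized rule that computes all inputs from all readings and velocities. It may depend on the graph sequence and on $P_1,\dots,P_n$. Giving sensor $i$ the *bias* $\beta_i$ means replacing $P_i(\cdot\mid x)$ by $P_i(\cdot\mid x+\beta_i)$, without telling the controller. This preserves period groups and regularity.

**Theorem V.1.** *Suppose the periods are exact and the union of all the graphs $\mathcal G(t)$ is not rigid. Then no centralized controller achieves consensus in density with probability greater than $1/2$ for all biases and initial positions.*

*Proof.* Take $d$ satisfying (3) on the union graph, with $D(d)>0$. For each agent $i$ that has a neighbor, choose one neighbor $k$ and set $\beta_i=d_k-d_i$. For the other agents set $\beta_i=0$.

Compare the unbiased network started at $q(0)$ with the biased network started at $q'(0)=q(0)+d$. As long as $q'=q+d$,
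$$q_i'-q_j'+\beta_i=(q_i-q_j)+(d_k-d_j),\qquad d_k-d_j\in H_i .$$
The readings thus have the same conditional laws in both networks. Couple the networks so that all readings and inputs coincide. Then $q'(t)=q(t)+d$, and
$$D(q(t))+D(q'(t))\ge D(d)>0\qquad\text{for all }t .$$
The two success events are disjoint, so one of them has probability at most $1/2$. ∎

**Corollary V.1.** *Let the graph sequence be periodic, with strongly connected union. Let the sensors be non-blind, with exact periods. The following are equivalent.*

*(a) The union graph is rigid.*

*(b) Some centralized controller that knows $P_1,\dots,P_n$ achieves consensus in density almost surely, for all biases and initial positions.*

*(c) The dithered protocol does so.*

*For regular sensors, the same holds with exact consensus and the basic protocol. For aperiodic sensors and an undirected union graph, (a) says that this graph is non-bipartite.*

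*Proof.* Take $T$ to be the period, so that every window graph equals the union. Theorem IV.1 gives (a)⇒(c), the implication (c)⇒(b) is immediate, and Theorem V.1 gives (b)⇒(a). The last statement is Proposition II.1. ∎

The next result shows that the order in Theorem IV.1(i) is optimal. Lower bounds of this kind in sequential statistics go back to Farrell [16].

**Proposition V.1.** *Let $z_{ij}=q_i-q_j+w_{ij}$ with independent standard Gaussian noise. For every graph sequence, every centralized controller and Lebesgue-almost every $q(0)$,*
$$\limsup_{t\to\infty}\sqrt{t/\ln\ln t}\;D(q(t))>0\qquad\text{almost surely.}$$

*Proof.* We may give the controller the complete graph at all times. Fix all coordinates of $q(0)$ except the first coordinate $\vartheta$ of $q_1(0)$, and give $\vartheta$ a standard normal prior. Displacements are known to the controller. Its information about $\vartheta$ at time $t$ therefore consists of $2(n-1)t$ independent $N(\vartheta,1)$ samples.

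At time $t_k=100^k$, let $\mu_k$ be the posterior mean and $\sigma_k^2=(1+2(n-1)t_k)^{-1}$ the posterior variance. The first coordinate of $q_1(t_k)-q_2(t_k)$ equals $\vartheta-\hat\vartheta_k$, where $\hat\vartheta_k$ is determined by the controller's history up to $t_k$.

Given that history, $\mu_{k+1}$ is normal with variance $\sigma_k^2-\sigma_{k+1}^2\ge0.9\sigma_k^2$. For large $k$, the event
$$|\mu_{k+1}-\hat\vartheta_k|\ge\sigma_k\sqrt{\ln k}$$
thus has conditional probability at least $1/k$. By the conditional Borel–Cantelli lemma, it occurs infinitely often. The law of the iterated logarithm gives, for all large $k$,
$$|\vartheta-\mu_{k+1}|\le2\sigma_{k+1}\sqrt{\ln k}\le\tfrac14\sigma_k\sqrt{\ln k}.$$
Hence $D(q(t_k))\ge\frac34\sigma_k\sqrt{\ln k}$ infinitely often. Since $\ln k\sim\ln\ln t_k$, Fubini's theorem completes the proof. ∎

Some set of exceptional times is also needed in Theorem IV.1(iii), even when the sensors are known and aperiodic.

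**Proposition V.2.** *Let every sensor have a dead zone, $z=x\,\mathbf 1\{\|x\|>1\}+w$, with standard Gaussian $w$. On any graph sequence, no centralized controller achieves exact consensus almost surely from all initial positions.*

*Proof.* Suppose a controller succeeds from $q(0)$. For some $t_0$, the set $E$ of histories on which $D(q(t))\to0$ and $D(q(t))<1/2$ for all $t>t_0$ has positive probability. Start instead from $q(0)+d$, with $0<D(d)<1/2$.

Up to time $t_0$, the two laws of the history are equivalent, because the noise has a positive density. After $t_0$, along histories in $E$, the readings are pure noise in both networks. Thus $E$ also has positive probability in the second network. There the diameter tends to $D(d)>0$ on $E$. ∎

## VI. A Law with a Polynomial Rate

In this section the graphs are undirected and the sensors are noiseless, $z_{ij}=f_i(q_i-q_j)$. We relax Assumption 2 in two ways. Agent 1 knows that it is the *anchor*. At each instant, current neighbors may exchange their modes and one real number.

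Agent $i$ stores a home $x_i$ with an error bound $e_i$. It also stores an observation post $p_i$, a reference reading $\hat b_i$ and a second bound $\eta_i$. Initially $x_i=p_i=q_i(0)$, $\hat b_i=0$ and $\eta_i=\infty$. Also $e_1=0$, and $e_i=1$ for $i\ne1$.

For each instant, each agent independently chooses one of three equally likely modes:

- *home*, with $q_i=x_i$;
- *post*, with $q_i=p_i$;
- *trial*, with $q_i=x_i+e_i\xi_i$, where $\xi_i$ is drawn afresh with density proportional to $(1+\|\xi\|)^{-m-1}$.

Neighbors $i$ and $j$ then apply the following rules. An agent with several possible updates takes one that gives the smallest bound.

1. If both are in home mode, $j$ sends $e_j$. If $\max\{e_j,e_i/2\}<\eta_i$, agent $i$ sets $(p_i,\hat b_i,\eta_i)\leftarrow(x_i,\,z_{ij},\,\max\{e_j,e_i/2\})$.
2. If $i$ is in post mode and $j$ is in trial mode, $i$ sends $e'=\eta_i+\|z_{ij}-\hat b_i\|$. If $e'<e_j$, agent $j$ sets $(x_j,e_j)\leftarrow(q_j,e')$.

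The bounds propagate as distances do in the Bellman–Ford algorithm.

**Theorem VI.1.** *Suppose every window graph is connected and non-bipartite. Suppose that, for some unknown $K\ge1$, we have $D(q(0))\le K$ and*
$$K^{-1}\|x-x'\|\le\|f_i(x)-f_i(x')\|\le K\|x-x'\|\qquad\text{for all } i,x,x'.$$
*Then, almost surely, for every $i$,*
$$\limsup_{t\to\infty}\frac1t\ln\Big(\|q_i(t)-q_1(0)\|+\|\dot q_i(t)\|+\|\hat b_i(t)-f_i(0)\|\Big)\le-\frac{c_m}{T\,n^{m+1}K^{2m+1}},$$
*where $c_m>0$ depends only on $m$.*

*Proof.* Put the origin at $q_1(0)$. When $\eta_i<\infty$, let $o_i$ be the position that the neighbor had when $\hat b_i$ was recorded, so that $\hat b_i=f_i(p_i-o_i)$. We claim that
$$\|x_i\|\le Ke_i,\qquad\|o_i\|\le K\eta_i,\qquad\|p_i\|\le2K\eta_i. \tag{9}$$
The first bound holds initially, and rule 1 establishes the other two. Rule 2 preserves the first, because
$$\|q_j\|\le\|o_i\|+K\|f_i(p_i-q_j)-f_i(p_i-o_i)\|\le Ke'.$$

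The $2n$ variables $e_i,\eta_i$ never increase. For each window, join $e_j$ to $\eta_i$ whenever $i$ and $j$ are adjacent in the window graph. The result is the bipartite double cover of that graph. It is connected, because the window graph is connected and non-bipartite.

Divide time into consecutive windows, and suppose that all $e_i\le E$ at the start of one of them. We mark the variables one at a time, beginning with $e_1$. When $h$ variables are marked, each of them will be at most
$$E_h=E/2+hE/(8n).$$
At the start of each window, choose an edge of its double cover between a marked and an unmarked variable, and an instant at which this edge is present. There are two cases.

Suppose $e_j$ is marked and $\eta_i$ is not. With probability $1/9$, both agents are in home mode. Rule 1 then ensures $\eta_i\le E_h$, and we mark $\eta_i$.

Suppose $\eta_i$ is marked and $e_j$ is not. If $e_j\le E_{h+1}$ just before the chosen instant, we mark it. Otherwise $\eta_i<e_j\le E$, and (9) gives $\|o_i-x_j\|\le2Ke_j$. A trial of $j$ lands within $E/(8nK)$ of $o_i$ whenever $\xi_j$ lies in a certain ball of radius $1/(8nK)$, whose center has norm at most $2K$. This happens, with $i$ in post mode and $j$ in trial mode, with probability at least
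$$\pi_0=c_m'\,n^{-m}K^{-2m-1},$$
where $0<c_m'\le1/9$ depends only on $m$. Rule 2 then ensures $e_j\le E_h+E/(8n)=E_{h+1}$, and we mark $e_j$.

Each window thus adds a mark with conditional probability at least $\pi_0$. After $2n-1$ new marks, all variables are at most $3E/4$, and we repeat the argument with this value. The strong law for bounded martingale differences gives
$$\limsup_{t\to\infty}\frac1t\ln\max_i\max\{e_i,\eta_i\}\le-\frac{\pi_0\ln(4/3)}{2nT}.$$
By the Borel–Cantelli lemma, $\|\xi_i(t)\|\le t^2$ for all large $t$. The bounds on positions and velocities now follow from (9) and (6). Finally, $\|\hat b_i-f_i(0)\|\le K\|p_i-o_i\|\le3K^2\eta_i$. ∎

## VII. Conclusion

The odd-cycle condition of [7], [8] extends far beyond additive bias. For non-blind sensors with exact periods on periodic, jointly strongly connected graphs, consensus in density is decided by the graph and the period groups alone. Messages do not enlarge the set of solvable networks, and neither does knowledge of the sensors up to bias. For regular sensors, consensus is exact and has the same almost sure order of convergence as is optimal for calibrated sensors in Gaussian noise.

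For non-periodic graph sequences, a gap remains between rigidity of every window and rigidity of the union. We have also not treated sensors that drift over time, or obtained constants polynomial in $n$ for noisy sensors without communication.
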